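\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,hyperref}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemm}{Lemma}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\ip}[2]{\langle#1|#2\rangle}
\newcommand{\OO}{\widetilde O}
\newcommand{\EE}{\mathbb E}
\newcommand{\LL}{\mathcal L}
\newcommand{\capa}{\mathrm{cap}}
\newcommand{\pmin}{\pi_{\min}}

\title{Coherent mixing of reversible Markov chains in $\OO(N^{1/5}/\sqrt\delta)$ queries,\\ from samples or from energy differences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The coherent encoding of the stationary distribution of a reversible Markov chain with $N$ states and spectral gap $\delta$ can be prepared with about $\sqrt{N/\delta}$ quantum walk steps. Orsucci, Briegel and Dunjko lowered this to $N^{1/4}/\sqrt\delta$ for chains that arrive in a slowly evolving sequence, and proved the exponent optimal for algorithms built from reflections about the target. We determine the query complexity when the walk may be used freely. Suppose that the stationary distribution is a Gibbs distribution with integer energies, and that each step reports its change in energy. Then $\OO(N^{1/5}/\sqrt\delta)$ queries suffice for any single reversible chain, with no sequence and no initial sample. The hidden factors include powers of $\log(1/\pmin)$ and of the bit length of the energies. Without energy reports, $\OO(N^{1/5}/\sqrt\delta)$ queries suffice for each chain of a slowly evolving sequence, given a few samples from the first. Both bounds are optimal up to logarithmic factors, for every gap below an absolute constant. All costs count oracle queries only.
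\end{abstract}

\section{Introduction}

A Markov chain (MC) turns a local update rule into samples from its stationary distribution $\pi$. If the chain is reversible and has spectral gap $\delta$, a sample costs $O(\delta^{-1}\log(1/\pmin))$ steps. Many quantum algorithms need more than a sample. Quantum walk search, for instance, starts from the coherent encoding $\ket\pi=\sum_x\sqrt{\pi(x)}\ket x$ \cite{Sze,MNRS}. Preparing this state is a basic problem in its own right \cite{ATS}, and is closely tied to the question of how far quantum walks accelerate mixing \cite{Ric}.

The standard method amplifies the uniform superposition and takes $\OO(\sqrt{N/\delta})$ steps on $N$ states. Annealing avoids the factor $\sqrt N$ when a suitable path of chains is supplied \cite{WA}. Orsucci, Briegel and Dunjko \cite{OBD} considered a slowly evolving sequence in which every chain must be sampled. By passing a few classical samples from each chain to the next, they reached $\OO(N^{1/4}/\sqrt\delta)$ per chain. Using the method of Aaronson and Christiano \cite{AC}, they also showed that $\Omega(N^{1/4})$ reflections about $\ket\pi$ are necessary. They pointed out that the transition matrix offers more than these reflections. Two questions remain: what is the true dependence on $N$, and is the sequence needed?

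In this work we show that the exponent is $1/5$. It is attained in the setting of \cite{OBD}, and no use of the walk improves it. Our main result attains it for a single chain from an arbitrary starting point, provided that the walk reports the (integer) energy change of each step, a quantity that Metropolis and Glauber updates compute anyway. Under this proviso, initial samples do not lower the worst-case cost.

The closest algorithm is that of Apers \cite{Ape}, who introduced seed sets for this problem. He obtained $\OO((M/\delta)^{1/3})$ steps for unweighted graphs with $M$ edges and adjacency-list access, and asked for an extension to general MCs. We grow seeds by the electric flow sampling of Apers and Piddock \cite{AP}, which builds on \cite{Bel}. We compose the samples by transducers \cite{BY,BJY}, following Apers, Roland and Zhang \cite{ARZ}. The new ingredients are a resistance bound for the seeds obtained in this way, and an auxiliary vertex, the \emph{hub}, which carries the walk across large regions far from equilibrium. Our lower bound uses a recording argument in the spirit of Zhandry \cite{Zha}. It is related to the bounds for expansion testing in \cite{ACL,KSS}, which use the polynomial method. Forests play a similar part in \cite{KSS}.

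\section{Problem and methods}
\label{sec:problem}

Let $P(x,y)$ be the probability of a step from $x$ to $y$ in an irreducible reversible MC on $\{1,\dots,N\}$. A lower bound $\delta$ on its spectral gap is known. A query is a controlled application of a unitary $U_P$, or of its inverse, where
\[
U_P\ket x\ket0=\ket x\sum_y\sqrt{P(x,y)}\,\ket y .
\]
We say that the walk \emph{reports energy differences} if $\pi(x)\propto e^{-\beta E(x)}$, with $\beta$ known and $E(x)\in[0,2^{b-1})$ an integer, and if we may also query
\[
U_P^E\ket x\ket0=\ket x\sum_y\sqrt{P(x,y)}\,\ket{y,\,E(y)-E(x)} .
\]
No oracle for $E$ itself is assumed. Operations that do not depend on the chain are free. The notation $\OO$ hides powers of $\log(N/\delta\varepsilon)$, where $\varepsilon$ is the error in trace distance.

\begin{theo}
\label{thm:cold}
Suppose that the walk reports energy differences and that a lower bound $\pmin$ on $\pi$ is known. Then $\ket\pi$ can be prepared, without any initial sample, with
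\[
\OO\big(N^{1/5}\delta^{-1/2}\big)\cdot\mathrm{poly}\big(b,\log(1/\pmin)\big)
\]
queries.
\end{theo}

As in \cite{OBD}, put $f(\pi)=\sum_x\sqrt{\pi(x)}$. The cost in that work is proportional to $\min\{f,\sqrt N/f\}$. Ours is proportional to
\[
C^*(\pi)=\min\big\{f(\pi)^{2/3},\ \sqrt N/f(\pi)\big\}\le N^{1/5}.
\]

\begin{theo}
\label{thm:seq}
Let $P_1,\dots,P_\tau$ be reversible MCs with gaps at least $\delta$ and $|\ip{\pi_t}{\pi_{t+1}}|^2\ge\eta$ for a constant $\eta>0$. Given $O(\log(\tau/\varepsilon))$ independent samples from $\pi_1$, one can output $\ket{\pi_1},\dots,\ket{\pi_\tau}$ in turn, with joint error $\varepsilon$. Step $t$ queries only $U_{P_t}$. Except with probability $\varepsilon$, each step $t$ makes $\OO(C^*(\pi_t)\delta^{-1/2})\cdot\mathrm{polylog}\,\tau$ queries. Only $O(\log(\tau/\varepsilon))$ classical samples are passed between steps.
\end{theo}

The matching lower bound is Theorem~\ref{thm:lower} in Sec.~\ref{sec:opt}.

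\subsection{Sources and flow states}

Write $v_x=\sqrt{\pi(x)}$, $L=I-\big(\sqrt{P(x,y)P(y,x)}\big)_{x,y}$ and $G_\lambda=(L+\lambda)^{-1}$. Then $Lv=0$, the other eigenvalues of $L$ lie in $[\delta,2]$, and $G_\lambda$ has nonnegative entries. Fix a \emph{lifetime} $T$, a power of four, and put
\[
G=G_{1/T},\qquad g(x,y)=\frac{G(x,y)}{v_xv_y},\qquad Q(x,y)=\frac{g(x,y)\pi(y)}T .
\]
The matrix $g$ is the inverse of $\LL=\mathrm{diag}(\pi)(I-P+1/T)$, and $T\le g(x,x)\le T/\pi(x)$. The row $Q(x,\cdot)$ is the law of the continuous-time chain at an exponential time of mean $T$. In particular $\pi Q=\pi$.

A \emph{source} is a classically known nonzero vector $\psi\ge0$. Its distribution $\nu$ and its \emph{resistance} $R$ are
\[
\nu(x)\propto v_x\psi_x,\qquad R=\nu^{\mathsf T}g\nu=\frac{\psi^{\mathsf T}G\psi}{(v^{\mathsf T}\psi)^2}.
\]
Let $(\nabla\chi)(y,z)=\big(\sqrt{P(y,z)}\chi_y-\sqrt{P(z,y)}\chi_z\big)/\sqrt2$ and $A_\lambda\chi=\nabla\chi\oplus\sqrt\lambda\chi$, so that $A_\lambda^\dagger A_\lambda=L+\lambda$. The \emph{flow state} of $\psi$ is the unit vector $\phi_\lambda(\psi)\propto A_\lambda G_\lambda\psi$. At $\lambda=1/T$,
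\begin{equation}
\label{eq:overlap}
|\ip{0\oplus v}{\phi(\psi)}|^2=\frac TR,\qquad
\ip{\phi(\psi)}{\phi(\psi')}=\frac{\nu^{\mathsf T}g\nu'}{\sqrt{RR'}} .
\end{equation}
Our aim is therefore to find a source of low resistance.

To obtain a flow state, normalize $\psi$, add a basis vector $\ket s$, and for $0<\alpha\le1$ set $B\chi=-\alpha\ip\psi\chi\ket s\oplus A_\lambda\chi$. Put $\sigma=\alpha^2\psi^{\mathsf T}G_\lambda\psi$. The projection of $\ket s$ onto $\ker B^\dagger$ is $\kappa=\ket s+B\chi$, where
\begin{equation}
\label{eq:reflect}
\chi=\frac{\alpha G_\lambda\psi}{1+\sigma},\qquad
2\kappa-\ket s=\frac{1-\sigma}{1+\sigma}\ket s+\frac{2\sqrt\sigma}{1+\sigma}\,\phi_\lambda(\psi).
\end{equation}
The map $B/4$ has a block encoding with $O(1)$ queries, and all singular values of $B$ are at least $\sqrt\lambda$. Singular value transformation \cite{GSLW} thus implements the projection with $\OO(\lambda^{-1/2})$ queries. By trying $\alpha=1,\frac12,\frac14,\dots$, we can at this cost estimate $\psi^{\mathsf T}G_\lambda\psi$ within $1\%$ and prepare $\phi_\lambda(\psi)$.

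Reflections about $\ket\pi$ cost $\OO(\delta^{-1/2})$ queries \cite{MNRS}. Hence, if $T\ge1/\delta$, a source with $R\le kT$ can be recognized by amplitude estimation and turned into $\ket\pi$ by amplitude amplification \cite{BHMT}, with $\OO(\sqrt{kT})$ queries.

\subsection{Moves and runs}

Let $\ell=1+\log_4T$. A \emph{move} of rate $\lambda\in[1/T,1]$ from a vertex $x$ picks $\alpha$ uniformly from $\{1,\frac12,\dots,T^{-1/2}\}$ and measures the state $2\kappa-\ket s$ of Eq.~\eqref{eq:reflect} for $\psi=\ket x$. On outcome $s$ it stays at $x$. On an edge $(y,z)$ it goes to $y$. On a vertex $y$ of the last summand it goes to $y$, and then \emph{stops} with probability $1/(2\lambda T)$.

Let $\omega$ be the probability of an outcome other than $s$. Since $\frac12\le G_\lambda(x,x)\le T$, some $\alpha$ gives $\sigma\in[\frac12,2]$. Therefore $\omega/2\ge1/(3\ell)$. The \emph{occupation} and \emph{duration} of the move are
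\begin{equation}
\label{eq:occ}
o(y)=\frac\omega2\,\frac{G_\lambda(x,y)^2}{G_\lambda(x,x)},\qquad |o|=\sum_yo(y)\le\frac1{2\lambda}.
\end{equation}
On average, the move acts like a stretch of the classical walk that spends time $o(y)$ at each $y$ (Lemma~\ref{lem:drift}).

A \emph{run} makes moves according to a schedule chosen in advance, and ends early if a move stops. Moves of rate $1/T$ are \emph{long}. The vertices $x_1,x_2,\dots$ from which long moves are made are the \emph{seeds}. A \emph{plain $k$-run} schedules $k$ long moves and nothing else. For a scale $m$ with $1\le m^2\le T$, put $G'=G_{1/m^2}$ and $w(x)=v_x/\sqrt{G'(x,x)}\ge g(x,x)^{-1/2}$. The source of the run is
\begin{equation}
\label{eq:source}
\psi=\sum_i\frac{\ket{x_i}}{\sqrt{G'(x_i,x_i)}},\qquad\text{so that}\qquad v^{\mathsf T}\psi=\sum_iw(x_i).
\end{equation}
Each coefficient can be estimated with $\OO(m)$ queries. As $G$ has nonnegative entries, using these estimates changes $R$ by less than $10\%$.

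\begin{prop}
\label{prp:run}
Every run has expected total duration $D\le T$.
\begin{enumerate}
\item[(a)] Assign a number $m_t>0$ to each scheduled move. The run can be sampled within total variation distance $\varepsilon$ with $O(W/\varepsilon^2)$ queries, where $W$ is any known bound on $\EE\sum_t(m_t+|o_t|/m_t)$. A plain $k$-run costs $O(\sqrt{kT}/\varepsilon^2)$.
\item[(b)] Suppose that the run has at most $u$ moves, and at most $k$ seeds on average. If the seeds with $\pi(x_i)<\pi_*$ are omitted from Eq.~\eqref{eq:source}, then
\[
\EE\,\psi^{\mathsf T}G\psi\le O\big(\log^5(2uT/\pi_*)\big)\,(k+D/m^2).
\]
\end{enumerate}
\end{prop}

Part (a) is a variant of the composition theorem of \cite{ARZ}. Part (b) says that the flow states of the seeds add up almost as if they were orthogonal. Both are proved in Apps.~\ref{app:comp} and \ref{app:runs}.

\section{Preparation from samples}
\label{sec:warm}

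A chain may spend most of its time on a few sticky vertices, which make poor seeds. We therefore mix in cheaper moves of higher rate, and spend equal effort on every rate.

\begin{algorithm}[H]
\caption{\textsf{GrowSeeds}}
\label{alg:grow}
\textbf{Output:} a source.\\
\textbf{Input:} access to $U_P$; a vertex $x_0$; a power of four $k\ge16$.\\
\textbf{Algorithm:}
\begin{enumerate}
\item Let $m$ be the least power of two with $m^2\ge1/\delta$ and $m\ge1$. Let $T=64km^2$.
\item Draw a schedule of $8km$ independent ticks. For $1\le2^j\le m$, a tick is a move of rate $4^{-j}$ with probability $2^{-j}/4$. It is a long move with probability $1/(4m)$, and is otherwise idle.
\item Sample this run from $x_0$ and return its source \eqref{eq:source}.
\end{enumerate}
\end{algorithm}

\begin{prop}
\label{prp:grow}
\textsf{GrowSeeds} makes $\OO(k/\sqrt\delta)$ queries. Let $F(x)=\sum_yQ(x,y)/v_y$. If $F(x_0)\le k^{3/2}$, then with probability at least $1/2$ the source has $R\le kT\,\mathrm{polylog}\,T$. Each copy of $\ket\pi$ then costs $\OO(k/\sqrt\delta)$ queries.
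\end{prop}

The proof is in App.~\ref{app:grow}. Since $\pi Q=\pi$, the mean of $F$ under $\pi$ is $f(\pi)$.

\begin{proof}[Proof of Theorem~\ref{thm:seq}]
At step $t$ we hold $c$ samples from $\pi_{t-1}$, with $\pi_0=\pi_1$. For $k=16,64,\dots$, test whether the uniform superposition has overlap of order $1/k$ or more with $\ket{\pi_t}$. Also call \textsf{GrowSeeds} on each sample and test the resulting source. Once a test passes, prepare $c+1$ copies of $\ket{\pi_t}$, output one, and measure the rest.

The uniform superposition passes once $k\ge\sqrt N/f(\pi_t)$. If $k^{3/2}\ge4f(\pi_t)/\eta$, Markov's inequality gives $\pi_t(F>k^{3/2})\le\eta/4$. By Cauchy--Schwarz, $\sum_x\min\{\pi_{t-1}(x),\pi_t(x)\}\ge\eta/2$. So each sample satisfies the hypothesis of Prop.~\ref{prp:grow} with probability at least $\eta/4$. With $c=O(\eta^{-1}\log(\tau/\varepsilon))$ and sufficiently precise tests, each step has error at most $\varepsilon/\tau$.
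\end{proof}

For a single chain, a classical walk can supply the samples. With $U_P$ alone this gives $\OO(N^{1/5}\delta^{-1/2}+\delta^{-1}\log(1/\pmin))$ queries. The second term dominates when $\delta<N^{-2/5}$. The next section removes it.

\section{Preparation without samples}
\label{sec:cold}

We now assume that the walk reports energy differences. Fix a vertex $x_*$ and call $E(x)-E(x_*)$ the \emph{label} of $x$. The oracle $U_P^E$ implements a lifted chain that steps from $(x,j)$ to $(y,j+E(y)-E(x)\bmod2^b)$. This chain is a disjoint union of copies of $P$, which we call \emph{sheets}. Runs in the lifted chain keep track of labels. We can therefore estimate the resistance of a labelled source in units of $1/\pi(x_*)$, and compare two sources.

Let $\Lambda=\lceil C\log(2N/\delta\pmin)\rceil$ for a large constant $C$. Let $T$ be the least power of four with $T\ge\Lambda^{10}/\delta$, and put
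\[
k=\lceil N^{2/5}\rceil,\qquad m^2=T/k .
\]
If $T<k$, the classical walk above already proves Theorem~\ref{thm:cold}. So assume $m\ge1$.

A run of about $k$ moves is affordable. If it stops, it offers a candidate sample. If it collects seeds of small $g(x,x)$, it improves the source. The difficulty is that it may instead wander in a large region of poor seeds. Such a region occupies a noticeable part of the uniform superposition, and we use this to jump across it.

\subsection{Hard vertices}

Let the current source have distribution $\nu$ and resistance $R$. Put $h=g\nu$ and $p(x)=h(x)/g(x,x)$. The latter is the probability that the classical walk from $\nu$ visits $x$ within its lifetime. Call $x$ \emph{hard} if
\[
g(x,x)>kR\qquad\text{and}\qquad k/N<p(x)\le1/k .
\]
Divide the hard vertices into \emph{classes} by the conditions $\theta<h(x)\le2\theta$ and $p_0<p(x)\le2p_0$. Here $\theta\pi(x_*)$ and $p_0\in[k/2N,1/k]$ are powers of two. All pairs $(\theta,p_0)$ that can occur belong to a known list of length at most $\Lambda^2$. For each pair set
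\[
a=\sqrt{2Np_0/k}\ge1,\qquad k'=\lceil k/a\rceil=O(k/a),\qquad c=\frac{2p_0}{k\theta}.
\]

The \emph{window} of a hard vertex is a plain $k'$-run from it. A window is \emph{rich} if at least $k'/\Lambda^3$ of its seeds lie in the class of its starting point. A hard vertex is \emph{slow} if its window has expected duration above $k'm^2$. It is \emph{marked} if it is not slow and its window is rich with probability at least $1/100$.

A vertex drawn from the uniform superposition comes without a label. For a marked vertex we can recover the label, by growing seeds there and interfering their flow with that of $\nu$.

\begin{prop}
\label{prp:test}
For each pair $(\theta,p_0)$ there is a test that takes a vertex $y$ and either rejects or returns a label. Except with probability $\xi$, a returned label is correct, marked vertices of the class are accepted, and vertices with $h(y)<\theta/\Lambda^5$ are rejected. The number of queries is
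\[
q_{\mathrm{test}}=a^{-1}\sqrt T\,\big(\sqrt k+N/k^2\big)\cdot\mathrm{poly}(\Lambda,b,\log(1/\xi)).
\]
\end{prop}

\subsection{The hub}

Add a vertex, the hub, and join it to each $y$ by an edge of conductance $c\cdot\Pr[\text{the test accepts }y]$. A \emph{hub step} samples the electric flow out of the hub. It either fails, stops at a vertex, or continues from a labelled vertex. Appendix~\ref{app:cold} defines this step and implements it with
\begin{equation}
\label{eq:hubcost}
O\big((\sqrt T+a\,q_{\mathrm{test}})/\varepsilon^2\big)
\end{equation}
queries. The factor $a$ cancels, and the choice of $k$ balances $\sqrt k$ against $N/k^2$. Both are $O(N^{1/5})$.

\subsection{Combined algorithm}

If $f(\pi)>N^{3/10}$, the uniform superposition suffices, and we try it first. Assume therefore that $f(\pi)\le N^{3/10}$. Let $k_1$ be the least power of four above $\Lambda^6N^{1/5}$. Call a vertex \emph{typical} if it satisfies the hypothesis of Prop.~\ref{prp:grow} for $k_1$ (with the lifetime used there). The other vertices have $\pi$-mass at most $\Lambda^{-9}$. After time $\Lambda/\delta\le T/\Lambda^9$, the chain is within $e^{-\Lambda}/\pmin\le\Lambda^{-9}$ of $\pi$. Hence
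\begin{equation}
\label{eq:typical}
Q(y,\text{not typical})\le\Lambda^{-8}\qquad\text{for every }y.
\end{equation}

\begin{algorithm}[H]
\caption{\textsf{ColdStart}}
\label{alg:cold}
\textbf{Output:} $\ket\pi$, or a report of failure.\\
\textbf{Input:} access to $U_P$ and $U_P^E$.\\
\textbf{Algorithm:} Start with the source $\ket{x_*}$ and make $\Lambda^{17}$ trials of the following form.
\begin{enumerate}
\item Choose uniformly among these options: draw a vertex from $\nu$, or make a hub step for one of the pairs $(\theta,p_0)$. If the hub step fails, end the trial.
\item Unless step 1 stopped, sample a plain $\Lambda^{20}k$-run from the vertex obtained.
\item If step 1 or 2 stopped at $x$, call \textsf{GrowSeeds}$(x,k_1)$ and test its source. If the source passes, prepare $\ket\pi$ and halt.
\item If neither stopped, estimate the resistance of the source of the run. Adopt this source if the estimate is at most a quarter of the current one.
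\end{enumerate}
\end{algorithm}

\begin{prop}
\label{prp:progress}
Whatever the current source, with probability at least $\Lambda^{-15}$ an error-free trial either stops at a typical vertex or produces a source of resistance at most $R/100$.
\end{prop}

Propositions~\ref{prp:test} and \ref{prp:progress} are proved in App.~\ref{app:cold}.

\begin{proof}[Proof of Theorem~\ref{thm:cold}]
Implement each trial with error $\Lambda^{-18}$. By Props.~\ref{prp:run}--\ref{prp:test} and Eq.~\eqref{eq:hubcost}, the total cost is $N^{1/5}\delta^{-1/2}\,\mathrm{poly}(\Lambda,b)$. Resistances lie in $[T,T/\pmin]$ and each adoption at least halves $R$, so there are at most $\Lambda$ adoptions. By Prop.~\ref{prp:progress}, with probability at least $0.9$ more than $\Lambda$ trials succeed, unless the algorithm has already halted. One of them must stop at a typical vertex, and Prop.~\ref{prp:grow} then applies. So \textsf{ColdStart} succeeds with probability at least $1/3$. The final test and preparation can be made precise at logarithmic cost, and $O(\log(1/\varepsilon))$ repetitions complete the proof.
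\end{proof}

\section{Optimality analysis}
\label{sec:opt}

Like \cite{OBD}, we bound the cost of making more copies of $\ket\pi$ from a few. Here the algorithm may use the walk in any way.

\begin{theo}
\label{thm:lower}
There is a constant $C$ with the following property. Let $\delta\le1/300$, let $c\ge0$ be an integer, and let $C(c+1)^2\log N\le K\le N/(C(c+1))$. Consider lazy reversible MCs with gap at least $\delta$, energies in $\{0,1\}$, $\pmin\ge N^{-5}$ and $f(\pi)=\Theta(\sqrt K)$. An algorithm that turns $\ket\pi^{\otimes c}$ into $\ket\pi^{\otimes(c+2)}$ within trace distance $1/2$ for all these chains makes at least
\[
\min\big\{K^{1/3},\sqrt{N/K}\big\}\,\delta^{-1/2}\big/\,\mathrm{poly}\big(c,\log(N/\delta)\big)
\]
queries to $U_P$ and $U_P^E$.
\end{theo}

The minimum is $\Theta(C^*(\pi))$, and equals $N^{1/5}$ at $K=N^{3/5}$. Running a preparation algorithm twice and taking $c=0$ shows that Theorem~\ref{thm:cold} is optimal. For Theorem~\ref{thm:seq}, take a constant sequence. Given $c$ samples, or even $c$ copies, one of the first $c+2$ steps must pay this cost.

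In the hard instances $\pi$ is nearly uniform on a hidden set of about $K$ vertices, which carries a random graph. We show that the edges recorded by the algorithm form a forest. Each initial copy lets it tie one tree to the hidden set, and a query has little amplitude to tie another. The proof is in App.~\ref{app:lower}.

\section{Discussion}

Coherent sampling from a slowly evolving sequence, started from a few samples, has worst-case query cost $N^{1/5}/\sqrt\delta$ per chain up to logarithmic factors. When the walk reports energy differences, a single chain has the same cost.

Three limits should be kept in mind. First, we count queries only. The algorithms use polynomially large workspace within a step, and we do not bound their gate count. Second, we do not know whether Theorem~\ref{thm:cold} holds with $U_P$ alone when $\delta<N^{-2/5}$. The proof uses labels both to compare sources and to attach the hub. Third, the lower bound concerns our two oracles and few initial copies. It does not address amortization over a large quantum memory, or an oracle for $E$ itself. With the latter, rejection sampling \cite{ORR} costs $\OO(\sqrt N)$ at any gap, and is preferable once $\delta<N^{-3/5}$.

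\appendix

\section{Composing reflections}
\label{app:comp}

This appendix gives the form of the transducer method \cite{BY,BJY,ARZ} that we need. Let
\[
B=B_0+\sum_jM_jC_jK_j,
\]
where $C_j$ is a unitary circuit with $q_j$ queries, the maps $B_0,M_j,K_j$ are known, and $\|M_j\|\le1$. Let $\kappa=\ket s+B\chi$ be the projection of $\ket s$ onto $\ker B^\dagger$. A \emph{step} measures $2\kappa-\ket s$. For known numbers $m_j>0$, its \emph{price} is $\sum_jq_j(m_j+\|K_j\chi\|^2/m_j)$.

\begin{lemm}
\label{lem:comp}
Consider a process of boundedly many steps, each chosen as a known function of earlier outcomes and coin flips. If its expected total price is at most $W$, it can be sampled within total variation distance $\varepsilon$ with $O(W/\varepsilon^2)$ queries.
\end{lemm}

\begin{proof}
Combine the oracles and their inverses into one Hermitian unitary $O$. A tilde refers to a second oracle. From $B^\dagger\kappa=0$ and $\tilde B^\dagger\tilde\kappa=0$ we get
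\begin{equation}
\label{eq:gram}
1-\ip{2\kappa-s}{2\tilde\kappa-s}=2\ip\kappa{(B-\tilde B)\tilde\chi}+2\ip{(\tilde B-B)\chi}{\tilde\kappa}.
\end{equation}
Write $C_j-\tilde C_j=\sum_iX_{ji}(O-\tilde O)\tilde Y_{ji}$, where $X_{ji}$ and $Y_{ji}$ are the parts of $C_j$ after and before its $i$th query. Define
\[
\mathsf a=\bigoplus_{j,i}\sqrt{2m_j}\,X_{ji}^\dagger M_j^\dagger\kappa,\qquad
\mathsf b=\bigoplus_{j,i}\sqrt{2/m_j}\,Y_{ji}K_j\chi,\qquad
\mathsf w=\frac{(\mathsf a-O\mathsf b)\oplus(O\mathsf a+\mathsf b)}{\sqrt2}.
\]
The right side of Eq.~\eqref{eq:gram} equals
\[
\bra{\mathsf a}(O-\tilde O)\ket{\tilde{\mathsf b}}+\bra{\mathsf b}(\tilde O-O)\ket{\tilde{\mathsf a}}
=\ip{\mathsf w}{\tilde{\mathsf w}}-\ip{O\mathsf w}{\tilde O\tilde{\mathsf w}} .
\]
Also $\|\mathsf w\|^2=\|\mathsf a\|^2+\|\mathsf b\|^2$ is at most twice the price.

Keep all outcomes and coins in registers, so that the process takes a fixed state $\Psi_0$ to a state $\Psi$. Let $\mathsf W$ be the direct sum, over all histories, of the vector $\mathsf w$ of the next step times the amplitude of the history. Then $\|\mathsf W\|^2\le2W$, and telescoping gives
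\[
1-\ip\Psi{\tilde\Psi}=\ip{\mathsf W}{\tilde{\mathsf W}}-\ip{O\mathsf W}{\tilde O\tilde{\mathsf W}} .
\]
So the families $\Psi_0\oplus O\mathsf W$ and $\Psi\oplus\mathsf W$ have the same Gram matrix. Some unitary $V$, independent of the oracle, maps the first to the second.

Start from $n^{-1/2}(\Psi_0\oplus\dots\oplus\Psi_0)\oplus0$, with $n$ copies. For $i=1,\dots,n$, apply $O$ to the last summand, and then $V$ to the $i$th and last summands. If the last summand were initially $\mathsf W/\sqrt n$, it would be restored each time and every $\Psi_0$ would become $\Psi$. The error is therefore at most $2\|\mathsf W\|/\sqrt n$.
\end{proof}

\section{Properties of runs}
\label{app:runs}

The first lemma adapts the transition formula of \cite{AP}. Functions of the position are taken to be zero after a stop, unless stated otherwise.

\begin{lemm}
\label{lem:drift}
A move from $x$ stops at $y$ with probability $o(y)/T$. For every function $u$,
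\begin{equation}
\label{eq:drift}
u(x)-\EE\,u(\text{next position})=\sum_y\frac{o(y)}{\pi(y)}\,(\LL u)(y).
\end{equation}
A run from $x_0$ has expected total occupation at most $\pi(y)g(x_0,y)=TQ(x_0,y)$ at $y$. Hence $D\le T$, and the run stops at $y$ with probability at most $Q(x_0,y)$.
\end{lemm}

\begin{proof}
Let $\zeta=G_\lambda\ket x$, and let $\zeta^2$ be the row vector of its squared entries. Expanding the squares and using $(L+\lambda)\zeta=\ket x$ gives
\[
\sum_z(\nabla\zeta)(y,z)^2+\lambda\zeta_y^2=G_\lambda(x,x)\,1_{x=y}-\tfrac12\big(\zeta^2(I-P)\big)_y .
\]
So the new position, before the decision to stop, has law $1_x-o(I-P)$. The last summand yields $y$ with probability $2\lambda o(y)$, and so the move stops there with probability $o(y)/T$. This proves Eq.~\eqref{eq:drift}. For the remaining claims, sum Eq.~\eqref{eq:drift} along the run with $u=g(\cdot,y)\ge0$.
\end{proof}

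\begin{lemm}
\label{lem:level}
Let $\nu$ be a probability distribution, $h=g\nu$ and $\theta>0$. Along any run $h$ is a supermartingale, and
\[
\EE\sum_i\frac{h(x_i)}{g(x_i,x_i)}\,1[\theta<h(x_i)\le2\theta]\le6\ell .
\]
\end{lemm}

\begin{proof}
We have $\LL h=\nu\ge0$. By Eq.~\eqref{eq:drift} and Jensen's inequality, a long move from $x$ lowers the mean of $h$ by
\[
\frac\omega2\sum_y\nu(y)\frac{g(x,y)^2}{g(x,x)}\ge\frac{h(x)^2}{3\ell\,g(x,x)} .
\]
From the first seed with $h\in(\theta,2\theta]$ onwards, the expected total decrease is at most $2\theta$.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prp:run}]
(a) We have $\nabla\chi=\frac12(I-\textsc{Swap})\,U_P\,(\sqrt2\,\chi\otimes\ket0)$. For the vector $\chi$ of Eq.~\eqref{eq:reflect}, averaging over $\alpha$ gives $\EE\|\chi\|^2=|o|/2$. So a move has mean price $m_t+|o_t|/m_t$, and Lemma~\ref{lem:comp} applies. For a plain run take $m_t=\sqrt{T/k}$.

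(b) Let $r(x)=G(x,x)/G'(x,x)=w(x)^2g(x,x)\in[1,T]$. By Cauchy--Schwarz,
\[
G(x,x)^2\le G'(x,x)\,\bra xG(L+m^{-2})G\ket x\le G'(x,x)\big(G(x,x)+\|G\ket x\|^2/m^2\big).
\]
Thus $r(x)\le1+3\ell|o|/m^2$ for a long move from $x$, and $\EE\sum_ir(x_i)\le k+3\ell D/m^2$.

Sort the vertices with $\pi\ge\pi_*$ into $O(\log^2(2T/\pi_*))$ groups, on each of which $w$ and $r$ vary by at most a factor of two. Write $g_{ij}=g(x_i,x_j)$. For seeds $i\le j$ in the same group,
\[
w(x_i)w(x_j)\le4r(x_i)/g_{jj},\qquad g_{ii}/8\le g_{jj}\le8g_{ii},\qquad g_{ij}\le3g_{ii}.
\]
Condition on the run up to seed $i$, and consider $\sum_jg_{ij}/g_{jj}$ over these $j$. Terms with $g_{ij}\le g_{ii}/u$ contribute at most $8$. The others lie in $O(\log2u)$ dyadic ranges. By Lemma~\ref{lem:level} with $\nu=1_{x_i}$, the sum has mean $O(\ell\log2u)$. Hence the part of $\psi^{\mathsf T}G\psi=\sum_{i,j}w(x_i)w(x_j)g_{ij}$ that comes from pairs in a common group has mean $O(\ell\log2u)\,\EE\sum_ir(x_i)$. As $G$ is positive definite, the whole sum exceeds this part by at most a factor equal to the number of groups.
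\end{proof}

\begin{lemm}
\label{lem:short}
Suppose that a plain run has expected duration $D$. Replacing its lifetime by $T'\in[1,T]$, with the same set of values $\alpha$, changes its law by at most $\sqrt2\,(D/T')^{1/4}$ in total variation.
\end{lemm}

\begin{proof}
Let a tilde refer to $T'$. Both runs stop with probability $1/2$ on an outcome in the last summand. That summand of $\kappa$ is $\chi/\sqrt T$, so the right side of Eq.~\eqref{eq:gram} is $2(T'^{-1/2}-T^{-1/2})^2\ip\chi{\tilde\chi}$. Summing over histories and using Cauchy--Schwarz,
\[
|1-\ip\Psi{\tilde\Psi}|\le\frac2{T'}\sqrt{\frac D2\cdot\frac{T'}2}=\sqrt{D/T'} .\qedhere
\]
\end{proof}

\section{Analysis of preparation from samples}
\label{app:grow}

Here we prove Prop.~\ref{prp:grow}.

\paragraph{Cost:} In Prop.~\ref{prp:run}(a), take $m_t=2^j$ for rate $4^{-j}$ and $m_t=m$ for long moves. This gives $W=O(km\ell+T/m)=O(km\ell)$. We abort if more than $4k$ long moves are scheduled, so the coefficients cost $\OO(km)$. By Chernoff's bound, the number of scheduled long moves lies in $[k,4k]$ except with probability $0.02$.

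\paragraph{Weights of the seeds:} Let $\lambda$ range over the rates $4^{-j}\ge m^{-2}$. For $t\in[0,2]$, the largest such $\lambda\le t+m^{-2}$ satisfies $1/(t+m^{-2})\le16\lambda/(t+\lambda)^2$. So $G'\preceq16\sum_\lambda\lambda G_\lambda^2$. For each $x$ there is thus a rate $\lambda$ for which $\zeta=G_\lambda\ket x$ obeys
\[
\lambda\|\zeta\|^2\ge G'(x,x)/(16\ell).
\]
Next, $\sum_yv_y\zeta_y=v_x/\lambda$, and
\[
\Big(\sum_y\zeta_y^2/v_y\Big)\Big(\sum_yv_y\zeta_y\Big)\ge\Big(\sum_y\zeta_y^{3/2}\Big)^2\ge\|\zeta\|^3 .
\]
Since $G_\lambda(x,x)\le G'(x,x)$, the move of this rate satisfies
\[
\sqrt\lambda\sum_y\frac{o(y)}{v_y}\ge\frac{(\lambda\|\zeta\|^2)^{3/2}}{3\ell\,G'(x,x)\,v_x}\ge\frac{\Omega(\ell^{-5/2})}{w(x)} .
\]
A tick makes this move with probability $\sqrt\lambda/4$ and records a seed with probability $1/(4m)$. By Lemma~\ref{lem:drift}, the expected total of $\sum_yo(y)/v_y$ over the run is at most $TF(x_0)$. Hence
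\[
\EE\sum_i\frac1{w(x_i)}=O\big(\ell^{5/2}TF(x_0)/m\big)=O\big(\ell^{5/2}k^{5/2}m\big).
\]
With probability $0.95$ the sum is at most $20$ times this bound. In that case every seed has $\pi(x_i)\ge w(x_i)^2/2\ge1/\mathrm{poly}(T)$. If there are also at least $k$ seeds, Cauchy--Schwarz gives
\begin{equation}
\label{eq:mass}
\sqrt T\sum_iw(x_i)=\Omega(\ell^{-5/2}).
\end{equation}

\paragraph{Runs that stop early:} The moves that are not long stop the run with total probability at most $8km\cdot m/(4T)=1/32$. The gap gives $\|G\ket x\|^2\le T^2\pi(x)+G(x,x)/\delta$. So a long move from $x$ stops with probability at most $Tw(x)^2/2+1/(2\delta T)$. Sum this over the seeds $i$ with $T\sum_{j\le i}w(x_j)^2<1/4$. The probability of stopping with $T\sum_iw(x_i)^2<1/4$ is then at most $\frac1{32}+\frac18+\frac1{64}<0.18$. Every other run that stops satisfies Eq.~\eqref{eq:mass}.

\paragraph{Conclusion:} By Prop.~\ref{prp:run}(b) with $\pi_*=1/\mathrm{poly}(T)$, we have $\psi^{\mathsf T}G\psi\le k\,\mathrm{polylog}\,T$ outside a further event of probability $0.05$. Allow $0.05$ for implementation errors. With probability above $1/2$, this bound and Eq.~\eqref{eq:mass} both hold, and $R\le kT\,\mathrm{polylog}\,T$. \qed

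\section{Analysis of preparation without samples}
\label{app:cold}

The constant in $\Lambda$ is large enough to absorb absolute constants and all the logarithms above.

\subsection{The test}

\begin{proof}[Proof of Prop.~\ref{prp:test}]
One repetition proceeds as follows, with total implementation and estimation error at most $0.001$.
\begin{enumerate}
\item Sample a plain $k'$-run from $(y,0)$ in the lifted chain, with lifetime $T'=\min\{T,C'k'm^2\}$ for a large constant $C'$. Estimate the coefficients in Eq.~\eqref{eq:source}.
\item The energies of the seeds relative to $y$ are now known. Split the seeds into at most $\Lambda$ groups by the dyadic range of the estimate of $w(x_i)/v_y$. Each group gives a source $\psi'$ with distribution $\nu'$.
\item For each group, estimate the overlap $\rho$ of the flow states of $\psi'$ and of the current source, at lifetime $T$. Use additive error $\rho_0/100$, where $\rho_0=p_0\sqrt{kk'}/\Lambda^8$. Discard the group if the estimate is below $\rho_0$.
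\item If a group remains, find the label $\Delta$ of $y$ one bit at a time. To check $\Delta\equiv\Delta_0\pmod{2^j}$, shift the relative labels of $\psi'$ by $\Delta_0$. Then superpose each of the two sources over all shifts by multiples of $2^j$. Different sheets are orthogonal, so the overlap is $\rho$ if the congruence holds and zero otherwise.
\item For each remaining group, use $\Delta$ and Eq.~\eqref{eq:overlap} to estimate $\nu^{\mathsf T}g\nu'/\theta$ within a factor of two. Return $\Delta$ if some estimate is at least $1/(4\Lambda^4)$. In all other cases reject.
\end{enumerate}
Up to powers of $\Lambda$ and $b$, the cost is $k'm+\sqrt T/\rho_0$. Here $k'm=O(\sqrt{kT}/a)$ and $1/(p_0\sqrt{kk'})\le2N/(k^2a^{3/2})$, as required.

A wrong label requires an error, and so has probability at most $0.001$. Acceptance without error implies that some seed has $h\ge\theta/(8\Lambda^4)$, because $\nu^{\mathsf T}g\nu'$ is an average of $h$ over seeds. The function $h$ remains a supermartingale at the shorter lifetime. So a vertex with $h(y)<\theta/\Lambda^5$ is accepted with probability at most $8/\Lambda+0.001\le0.002$.

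Now let $y$ be a marked vertex of the class. By Prop.~\ref{prp:run}(b), with probability at least $0.009$ its window is rich and has $\psi^{\mathsf T}G\psi\le\Lambda^6k'$. By Lemma~\ref{lem:short}, the shorter lifetime lowers this probability by at most $0.001$. On this event some group contains $k'/\Lambda^4$ or more seeds of the class. Each of them has
\[
w(x)h(x)\ge p(x)\sqrt{g(x,x)}\ge p_0\sqrt{kR}.
\]
For this group Eq.~\eqref{eq:overlap} gives $\rho\ge p_0\sqrt{kk'}/(4\Lambda^7)\ge2\rho_0$. Also $\nu^{\mathsf T}g\nu'\ge\theta/(2\Lambda^4)$. So the correct label is returned with probability at least $0.007$.

Make $O(\log(1/\xi))$ repetitions, and return a label if it occurs in at least a fraction $0.005$ of them.
\end{proof}

\subsection{The hub step}

Run the test as a unitary circuit. A correction $V_P$ with $\|V_P-I\|=O(\sqrt\xi)$, controlled on $y$, makes its three guarantees exact. We treat $V_P$ as part of the oracle in Lemma~\ref{lem:comp}, and replace it by $I$ in the resulting algorithm. A polynomially small $\xi$ makes the added error negligible. We may therefore assume that the test is exact.

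Let $\ket{\mathrm{acc}_y}$ be the accepting part of the final state of the test, and let $c_y=c\,\|\mathrm{acc}_y\|^2$. On the sheet of correct labels, with one more coordinate $t$ for the hub, set
\[
B(t,\chi)=-t\ket s\ \oplus\ A_{1/T}\chi\ \oplus\ \sum_y\big(\sqrt{c\theta}\,t-\sqrt{c/\pi(y)}\,\chi_y\big)\ket y\ket{\mathrm{acc}_y}.
\]
On the other sheets only $A_{1/T}$ acts. The last summand has the form required in App.~\ref{app:comp}. Indeed, let $\pi_j=\pi(x_*)e^{-\beta j}$ be the weight that belongs to a label $j$. The numbers $c\theta$ and $c/\pi_j$ are known, and so is the map
\[
K(t,\chi)=\sqrt{2c\theta}\,t\sum_y\ket{y,\bullet}-\sum_{y,j}\sqrt{2c/\pi_j}\,\chi_{y,j}\ket{y,j}.
\]
After $K$, apply the test to $y$. Then keep the accepting terms whose second register holds $\bullet$ or the returned label, delete that register, and divide by $\sqrt2$. This last map is a known contraction.

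Let $\varphi$ be the solution of $\LL\varphi=e$, where $e(y)=c_y(1-\varphi(y))$, and put $\capa=\sum_ye(y)$. The maximum principle gives $0\le\varphi\le1$. For fixed $t$, the last two summands of $B$ have least squared norm $t^2\theta\,\capa$, attained at $\chi_y=t\sqrt\theta\,v_y\varphi(y)$. The projection $\kappa$ minimizes $\|\ket s+B(t,\chi)\|$, so it has $t=1/(1+\theta\,\capa)$. Therefore $\|K(t,\chi)\|^2\le4Nc\theta=4a^2$. Also $\|\chi\|^2\le T$, since $\|\kappa\|\le1$. Taking $m_j=\sqrt T$ for the walk and $m_j=a$ for the test proves Eq.~\eqref{eq:hubcost}.

The hub step measures $2\kappa-\ket s$ and fails on outcome $s$. It succeeds with probability
\begin{equation}
\label{eq:hubsucc}
4\theta\,\capa/(1+\theta\,\capa)^2 .
\end{equation}
Outcomes of $A_{1/T}$ are treated as in a long move, and an outcome in the last summand leads to its vertex $y$.

Condition on success, and let $Y$ be the resulting position. We use the identity
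\[
\sum_z\pi(y)P(y,z)\big(\varphi(y)-\varphi(z)\big)^2+\frac{\pi(y)\varphi(y)^2}T=2\varphi(y)e(y)-\LL(\varphi^2)(y).
\]
The hub edge at $y$ contributes a further probability $(1-\varphi(y))e(y)/\capa$. Together these give
\begin{equation}
\label{eq:hublaw}
\Pr[\text{continue from }y]=\frac{2e(y)-\LL(\varphi^2)(y)}{2\,\capa},\qquad
\Pr[\text{stop at }y]=\frac{\pi(y)\varphi(y)^2}{2T\,\capa}.
\end{equation}
In particular $\EE\,g(Y,\cdot)=(\varphi-\varphi^2/2)/\capa$. By Lemma~\ref{lem:drift}, the hub step and the following run together stop at $y$ with probability at most $\pi(y)\varphi(y)/(T\,\capa)$. This bound is a mixture of rows of $Q$.

Finally, $\Lambda^5h/\theta-\varphi$ is nonnegative where $c_y>0$, and $\LL$ applied to it is nonnegative elsewhere. The maximum principle and $\sum_y\pi(y)h(y)=T$ yield
\begin{equation}
\label{eq:capup}
\varphi\le\Lambda^5h/\theta,\qquad \capa=\frac1T\sum_y\pi(y)\varphi(y)\le\Lambda^5/\theta .
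\end{equation}

\subsection{Proof of Prop.~\ref{prp:progress}}

\paragraph{Choosing the option:} Put $\mu_x=1/(k\,g(x,x))$ for marked $x$, and $\mu_x=0$ otherwise. Let $u$ solve $\LL u=\mu(1-u)$, and let $\gamma=1-u\in[0,1]$, with $\gamma=1$ after a stop. If a clock rings at rate $\mu_x/\pi(x)$ while the classical walk is at $x$, then $\gamma$ is the probability that it never rings. We claim that some option in step 1 succeeds with probability at least $\Lambda^{-5}$ and, given success, satisfies
\begin{equation}
\label{eq:start}
\EE\,\gamma(Y)\ge\gamma_0:=\frac1{8\Lambda^7},\qquad \EE\,g(Y,\cdot)\le8\Lambda^7h .
\end{equation}
If $\nu^{\mathsf T}\gamma\ge1/2$, drawing $Y$ from $\nu$ does this. Otherwise $\sum_yh(y)\mu_y\gamma(y)=\nu^{\mathsf T}u>1/2$. So some class $Z$ has
\[
\sum_{y\in Z}\mu_y\gamma(y)\ge\frac1{4\Lambda^2\theta}.
\]
Make the hub step for $Z$. By Eq.~\eqref{eq:hublaw} and the symmetry of $\LL$,
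\[
2\,\capa\cdot\EE\,\gamma(Y)=\sum_y\gamma(y)\big[2c_y(1-\varphi(y))+\mu_y\varphi(y)^2\big]\ge\sum_{y\in Z}\mu_y\gamma(y).
\]
The inequality holds because $c_y=c\ge\mu_y$ on the marked vertices of $Z$, and $2(1-\varphi)+\varphi^2\ge1$. Since $\gamma\le1$, it follows that $\theta\,\capa\ge1/(8\Lambda^2)$. Equations~\eqref{eq:hubsucc} and \eqref{eq:capup} now prove the claim.

\paragraph{Counting seeds:} Let $n=\Lambda^{20}$, and consider the first $nk$ seeds of the run from $Y$. For the analysis we let the run continue, so that each hard seed is followed by its window. By Eq.~\eqref{eq:drift}, $\gamma$ is a submartingale. Let $\mathcal A$ be the event that $\gamma\ge\gamma_0/2$ at all these seeds. Optional stopping gives $\Pr[\mathcal A]\ge\gamma_0/2$. Every seed with $g(x,x)>kR$ is of at least one of six kinds.
\begin{enumerate}
\item \emph{$p(x)>1/k$.} Here $T/k\le h\le T/\pmin$. By Lemma~\ref{lem:level}, the expected number is at most $\Lambda^2k$.
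\item \emph{$p(x)\le k/N$.} A long move from $x$ has $o(x)\ge G(x,x)/(3\ell)$. By Lemma~\ref{lem:drift} and Eq.~\eqref{eq:start}, the expected number of seeds at $x$ is at most $3\ell\,\EE g(Y,x)/g(x,x)\le\Lambda^8p(x)$. The total is at most $\Lambda^8k$.
\item \emph{Marked.} A move from a marked $x$ raises the mean of $\gamma$ by at least $o(x)\mu_x\gamma(x)/\pi(x)\ge\gamma(x)/(3\ell k)$. So the expected number on $\mathcal A$ is at most $6\ell k/\gamma_0\le\Lambda^8k$.
\item \emph{Slow.} Each move lies in at most $k'$ windows of a given class. These windows therefore have expected total duration at most $k'T$. So each class has at most $T/m^2=k$ slow seeds on average, and the total is at most $\Lambda^2k$.
\item \emph{Hard, with a window that is not rich.} Fix a class and cut the run into intervals of $k'$ seeds. The window of the first such seed in an interval covers the rest of the interval. So the interval has fewer than $k'/\Lambda^3$ such seeds. The total is at most $2nk/\Lambda$.
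\item \emph{Hard, neither marked nor slow, with a rich window.} Given the run up to seed $i$, the indicator $I_i$ of this event has mean below $1/100$. Windows whose starting indices differ by a multiple of $k$ are disjoint. Applying Jensen's inequality over the residues modulo $k$, we get $\EE\exp(k^{-1}\sum_iI_i)\le e^{n/50}$. Hence $\Pr[\sum_iI_i\ge nk/20]\le e^{-n/40}$.
\end{enumerate}

\paragraph{Conclusion:} We exclude three events from $\mathcal A$. The first is that some kind has $nk/20$ or more seeds. By Markov's inequality it has probability at most $\Lambda^{-8}$. The second is a stop at a vertex that is not typical. By Eq.~\eqref{eq:typical} it has probability at most $\Lambda^{-8}$. The third is $\psi^{\mathsf T}G\psi>2\Lambda^{13}nk$ for the source of the run. By Prop.~\ref{prp:run}(b) it also has probability at most $\Lambda^{-8}$.

What remains has probability at least $\gamma_0/4$. On it, either the trial stops at a typical vertex, or at least $nk/2$ seeds have $w(x_i)\ge(kR)^{-1/2}$. In the second case the source \eqref{eq:source} has resistance at most
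\[
2\Lambda^{13}nk\cdot\frac{4kR}{(nk)^2}=\frac{8R}{\Lambda^7},
\]
which stays below $R/100$ with estimated coefficients. The overall probability is at least $(\Lambda^2+1)^{-1}\Lambda^{-5}\gamma_0/4\ge\Lambda^{-15}$. \qed

\section{Lower bound on the number of queries}
\label{app:lower}

Here we prove Theorem~\ref{thm:lower}. The notation of this appendix is local. Put $\rho=K/N$, $c'=c+1$ and $d=C'\log N$, where $1\ll C'\ll C$ are constants.

\paragraph{The chains:} Let $z_x\in\{0,1\}$ be independent with mean $\rho$, and let $S=\{x:z_x=1\}$. Put
\[
\hat z_x=\frac{z_x-\rho}{\sqrt{\rho(1-\rho)}},\qquad W_{xy}=1+\hat z_x\hat z_y .
\]
Thus $W_{xy}$ is $1/\rho$ inside $S$, is $1/(1-\rho)$ outside $S$, and is zero across. Given $z$, draw independent edge indicators $X_e$ with means $p_e\le1/2$ defined by $p_e(1-p_e)=dW_e/N$. Choose $r\in S$ uniformly. Let $P(x,y)=8\delta/d$ on each edge. For $x\notin S$ add $P(x,r)=8\delta$ and $P(r,x)=8\delta N^{-4}$. Put the remaining probability on loops. The chain is reversible with $\pi(x)\propto N^{-4E(x)}$, where $E=1-z$.

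With probability at least $0.99$ we have $K/2\le|S|\le2K$, all degrees are at most $8d$, and the graph Laplacian on $S$ has second eigenvalue at least $d/4$. These follow from the scalar and matrix Chernoff bounds \cite{Tro}. Such a chain is lazy and has $f(\pi)=\Theta(\sqrt K)$. For a function $u$ with mean $\bar u$ on $S$, let
\[
\mathcal V=\sum_{x\in S}(u_x-\bar u)^2+N^{-4}\sum_{x\notin S}(u_x-u_r)^2 .
\]
With the unnormalized weights $N^{-4E}$, the Dirichlet form of $u$ is at least $2\delta\mathcal V$ and its variance is at most $2\mathcal V$. So the gap is at least $\delta$.

\paragraph{The oracles:} Let $\ket{b_x}=\sum_{y\ne x}\sqrt{P(x,y)}\ket y$ and
\[
J=\sum_x\ket x\bra x\otimes\big(\ket{b_x}\bra x-\ket x\bra{b_x}\big).
\]
For the chains above $\|J\|\le1/2$. We choose $U_P$ to copy $x$ into the second register and then apply the unitary $J+\sqrt{I+J^2}$. By singular value transformation and oblivious amplitude amplification \cite{GSLW}, this unitary can be implemented within error $\xi$ from $\mathrm{polylog}(1/\xi)$ controlled calls to $e^{\pm J}$. It is therefore enough to bound the number $q$ of such calls, which are defined for all $z$ and $X$. For $U_P^E$ the construction and proof are the same, except that the added transitions carry a nonzero energy difference.

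Put $s=q\sqrt{8\delta}$, and suppose that
\begin{equation}
\label{eq:few}
s\le\epsilon\min\big\{(K/c'^2d)^{1/3},\ \rho^{-1/2}\big\}
\end{equation}
for a small constant $\epsilon$. Dropping the transitions from $r$ to the complement of $S$ changes the final state by at most $sN^{-3/2}$. We do so. Then
\[
\ket{b_x}=\sqrt{8\delta}\,\Big(d^{-1/2}\sum_yX_{xy}\ket y+(1-z_x)\ket r\Big).
\]

\paragraph{Forest states:} Regard the state of the algorithm as a vector-valued function of $(z,X)$, with the $L^2$ norm. For an edge set $H$ let $\Xi_H=\prod_{e\in H}(X_e-p_e)\sqrt{N/d}$. Every state is an orthogonal sum $\sum_H\Xi_H\varphi_H(z)$, and
\[
\|\Xi_H\varphi\|^2=\EE\Big[\|\varphi\|^2\prod_{e\in H}W_e\Big].
\]
If $H$ is a forest, this weighted law of $z$ is constant on each tree $\mathsf T$, and the values $z_{\mathsf T}$ are independent with mean $\rho$. Isolated vertices count as trees. Products of distinct $\hat z_{\mathsf T}$ form an orthonormal basis.

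Call a state \emph{good} if only forests occur and each $\varphi_H$ is a polynomial of degree at most $c'$. Let $\Pi$ project onto the good states, and let $n$ be the operator $|H|$. Both commute with the gates of the algorithm.

We hold $r$ in a control register, in the uniform superposition $\ket S$. The initial state is then close to the good state $(K^{-1/2}\sum_yz_y\ket y)^{\otimes c'}$. Indeed, $\ket\pi$ is $O(N^{-3/2})$-close to $\ket S$, and
\[
\EE\big((|S|/K)^{c'/2}-1\big)^2\le\EE\,(|S|/K)^{2c'}-1\le e^{2c'^2/K}-1 .
\]

In a normalized good state, the mean of $z_{\mathsf T}$ given $H$ is at most $2\rho$ plus twice the weight of the basis vectors containing $\hat z_{\mathsf T}$. Hence $\langle|S|\rangle\le2K+2c'\langle n+1\rangle$. Since $\sum_yW_{xy}\le2N+|S|/\rho$, we get
\begin{equation}
\label{eq:row}
\Big\langle\sum_yW_{xy}\Big\rangle\le8N\qquad\text{whenever }c'\langle n+1\rangle\le K .
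\end{equation}

\begin{lemm}
\label{lem:leak}
Let $\Psi$ be a normalized good state with $c'\langle n+1\rangle\le K$. Then
\[
\|(I-\Pi)J\Psi\|=O(\sqrt\delta)\Big(\sqrt\rho+\sqrt{(d+c'\langle n+1\rangle)/K}\Big),\qquad
|\langle[n,J]\rangle|\le8\sqrt{8\delta}.
\]
\end{lemm}

\begin{proof}
We work with a fixed first register $x$ and omit the factor $\sqrt{8\delta}$. Multiplication by $z_x$ raises the degree with amplitude at most $\sqrt\rho$, and sends different basis vectors of degree $c'$ to different ones of degree $c'+1$. So the term with $\ket r$ has a bad part of norm at most $\sqrt\rho$.

Let $n_e$ project onto $e\in H$. Define $a_e^\dagger\,\Xi_H\varphi=\Xi_{H+e}\varphi$ for $e\notin H$, and zero otherwise. Its adjoint is $a_e\,\Xi_{H+e}\varphi=\Xi_HW_e\varphi$. Then $a_e^\dagger a_e=W_en_e$ and $a_ea_e^\dagger=W_e(1-n_e)$. From $X_e^2=X_e$ we obtain
\[
X_e=n_e+p_e(1-2n_e)+\sqrt{d/N}\,(a_e^\dagger+a_e).
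\]
Insert this into the column operator $d^{-1/2}\sum_yX_{xy}\ket y\bra x$ and its adjoint, the row operator. We treat the terms in turn.
\begin{itemize}
\item The terms $n_e$ preserve good states.
\item The terms $p_e(1-2n_e)$ have squared norm at most $d^{-1}\langle\sum_yp_{xy}^2\rangle\le32d/K$, by $p_e\le2dW_e/N\le2d/K$ and Eq.~\eqref{eq:row}.
\item Annihilation in the column has squared norm $N^{-1}\langle\sum_yW_{xy}n_{xy}\rangle\le\langle n\rangle/K$. Taking adjoints on each eigenspace of $n$, creation in the row has squared norm at most $\langle n+1\rangle/K$.
\item Creation in the column has squared norm at most $8$, by Eq.~\eqref{eq:row}. Its result is good unless $y$ is one of the at most $n$ other vertices in the tree of $x$. The bad part has squared norm at most $\langle n\rangle/K$.
\item Annihilation in the row gives a forest $H$ the coefficient $N^{-1/2}\sum_y(1+\hat z_x\hat z_y)\varphi_y$. Here $y$ lies outside the tree of $x$, and $\varphi_y$ is the coefficient of $\ket y\,\Xi_{H+xy}$. We may write $\varphi_y$ with $z_x$ in place of the variable of the tree of $y$, which preserves its norm. The terms with $1$ are good. For the rest, put $\Phi_{\mathsf T}=\sum_{y\in\mathsf T}\varphi_y$. Each basis vector occurs in $\hat z_{\mathsf T}\Phi_{\mathsf T}$ for at most $c'+1$ trees. Hence
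\[
\frac1N\Big\|\hat z_x\sum_{\mathsf T}\hat z_{\mathsf T}\Phi_{\mathsf T}\Big\|^2\le\frac{c'+1}K\sum_{\mathsf T}\|\Phi_{\mathsf T}\|^2\le\frac{(c'+1)(|H|+1)}K\sum_y\|\varphi_y\|^2 .
\]
Summing over $H$ gives at most $(c'+1)\langle n\rangle/K$.
\end{itemize}
This proves the first bound. For the second, $|\langle[n,J]\rangle|$ is at most twice the norm of the two creation terms, and $2(\sqrt8+1)<8$.
\end{proof}

\paragraph{Conclusion:} Start from the norm-one good state nearest to the initial state, and replace each $e^{\pm J}$ by $e^{\pm\Pi J\Pi}$. The state then stays good. By Lemma~\ref{lem:leak} and Eq.~\eqref{eq:few}, we have $\langle n\rangle\le8s$ and $c'\langle n+1\rangle\le K$ throughout. By Duhamel's formula, the replacement changes the final state by
\[
O\Big(s\sqrt\rho+s\sqrt{(d+c'(s+1))/K}\Big)=O(\epsilon).
\]

Now apply the projector $1[|S|\ge K/2]\,(\ket S\bra S)^{\otimes(c'+1)}$ to the output registers. It is block diagonal in $H$. A correct algorithm passes this test with probability at least $0.4$. Split the final good state according to whether the $c'+1$ output vertices lie in distinct trees of $H$.

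If they do, passing requires $z_{\mathsf T}=1$ on $c'+1$ trees. The normalized indicator of this event has squared overlap $(1-\rho)^{c'+1}$ with the product of their $\hat z_{\mathsf T}$. That product is absent from polynomials of degree $c'$. So this part passes with probability at most $(c'+1)\rho$.

If they do not, the output lies among tuples that make up a fraction at most $\binom{c'+1}2(n+1)/|S|$ of $S^{c'+1}$. So this part passes with probability at most $(c'+1)^2\langle n+1\rangle/K$.

For large $C$ and small $\epsilon$, both probabilities and all the errors above are arbitrarily small. This is a contradiction. Hence Eq.~\eqref{eq:few} fails, which proves Theorem~\ref{thm:lower}. \qed

\end{document}
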